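# On the Calibration Size for Anomaly Detection with Dependent Log-Concave Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

The SAC-SBL algorithm of Ma et al. (2025) controls the false discovery rate (FDR) using only $k$ normal calibration examples. We determine how far any rule can reduce the false positive rate (FPR, the fraction of missed anomalies) when the normal scores have an unknown log-concave density. A rule must keep its FDR below $\alpha<1/2$ whenever at least half of the $n$ test examples are normal and these examples form $N$ balanced independent groups, with arbitrary dependence inside each group.

We compare rules on a sparse mixture with log-concave generalized Gaussian-like noise, anomaly rate $n^{-\beta}$ and signal exponent $r$. We take $k=n^{\kappa}$ and $N=n^{\nu}$, where $0<\kappa<\beta<1$. In this regime the limiting expected FPR of SAC-SBL is at least $1-2\alpha$ for every $r$. We find an explicit boundary $r^*$ below which all valid rules obey the same bound, and above which one adaptive rule has vanishing FPR. For Gaussian scores and arbitrary dependence, $r^*=(\beta+\kappa)^2/(4\kappa)$. For exact generalized Gaussian noise and $N\le k$, we also obtain the optimal limiting FPR throughout the critical window.

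## 1 Introduction

An anomaly detector needs a score and a rule that turns scores into decisions. Ma et al. (2025) study the betting-like (BL) rule. They first analyze its FPR for generalized Gaussian-like scores with a known null distribution. They then observe that this distribution is rarely known, use empirical p-values from a calibration set, and lower the FPR by randomization. The resulting stochastic BL (SBL) rule is the U-eBH procedure of Xu, Ramdas (2023) applied to calibrated p-values. It therefore tolerates arbitrary dependence, which matters when the test examples are pixels.

Later work enlarges the rejection sets of e-BH and U-eBH (Xu et al., 2025; Bai, Ramdas, 2026). A different obstacle remains: an empirical p-value is never below $1/(k+1)$. Mary, Roquain (2022) identify $n/n_1$ as the calibration scale for detecting $n_1$ anomalies; see also Hennhöfer, Preisach (2026). Calibration can be avoided for independent scores with a symmetric null (Arias-Castro, Chen, 2017) or a Gaussian null (Roquain, Verzelen, 2022). Those methods learn the null from the test set, which dependence can make misleading. This leaves the following question.

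> *With a small calibration set, dependent test examples and only a shape constraint on the normal scores, what is the least FPR compatible with FDR control?*

We answer it for log-concavity, the shape constraint shared by the generalized Gaussian densities. The results concern the sparse benchmark of Definition 2.2, in which $k$ is polynomially smaller than $n/n_1$.

1. We find the sharp boundary for vanishing FPR among all valid rules, including randomized rules that use the raw scores. It is given by a tangent to the log-tail when there are few independent groups, and by a secant when there are more.
2. For exact generalized Gaussian noise with survival function $\Psi$, and $N\le k$, the least expected FPR at offset $b$ from the boundary tends to $(\Psi(b)-\alpha)_+$.
3. One rule attains both limits without knowing the benchmark parameters, and it controls the FDR for every $n$. If validity is required for all unimodal densities and $\nu<\beta$, no signal exponent suffices.

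Several ingredients are classical. Tail bounds under an increasing hazard rate go back to Hanson, Koopmans (1964) and Barlow, Proschan (1966), and extrapolation from top spacings to Weissman (1978). Our last step combines augmentation (van der Laan et al., 2004) with stochastic rounding (Xu, Ramdas, 2023). Lower bounds by relabelling a mixture appear in Roquain, Verzelen (2022), and log-concave mixture components are studied by Arias-Castro, Jiang (2021). For a known null, the boundary $r=\beta$ and its critical window are treated by Arias-Castro, Chen (2017) and Abraham et al. (2024). Our contribution is the matching upper and lower bounds when calibration is scarce and the test examples may be dependent.

## 2 Background

The score function is trained beforehand. Let $T_1,\dots,T_n$ be the test scores and $C_1,\dots,C_k$ the calibration scores, with $k\ge2$. Write $T_{[l]}$ and $C_{[l]}$ for the $l$-th largest values, with ties broken by index. The sets $\mathcal H_0$ and $\mathcal H_1$ index the normal and anomalous test examples, and $n_1=|\mathcal H_1|$.

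A rule maps the scores and an independent uniform variable $\Lambda$ to a rejection set $\mathcal R$. As in Ma et al. (2025), normal is the positive class, so

$$\mathrm{FDR}=\mathbb E\,\frac{|\mathcal R\cap\mathcal H_0|}{|\mathcal R|\vee1},\qquad \mathrm{FPR}=\frac{|\mathcal H_1\setminus\mathcal R|}{n_1\vee 1}.$$

The ratio inside the expectation is the false discovery proportion (FDP). SAC-SBL uses the p-values

$$p(x)=\frac{1+\#\{l:C_l\ge x\}}{k+1}.\tag{1}$$

It rejects the $l$ highest scores, where $l$ is the largest index with $\Lambda\,p(T_{[l]})^\gamma\le\delta\alpha l/n$. Here $\gamma,\delta>0$ and $\gamma+\delta\le1$. SAC-BL sets $\Lambda=1$.

Fix $\alpha\in(0,1/2)$ and a known partition of the test set into $N$ groups, each of size at most $B=\lceil n/N\rceil$. For example, a group may consist of the pixels of one image.

**Definition 2.1 (Valid rule).** A rule is *valid* if its FDR is at most $\alpha$ whenever, for some log-concave density $f_0$:

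1. the calibration scores are i.i.d. from $f_0$ and independent of the test scores;
2. each normal test score has marginal density $f_0$, and $|\mathcal H_0|\ge n/2$;
3. the vectors of normal scores in the different groups are mutually independent.

The anomalous scores are unrestricted. The case $N=1$ is arbitrary dependence.

We measure the FPR in the mixture form (Donoho, Jin, 2004) of the model of Ma et al. (2025).

**Definition 2.2 (Benchmark).** Fix a log-concave density $f$ whose survival function satisfies $-\log\Psi(x)\sim x^\tau/\tau$ as $x\to\infty$, where $\tau>1$. The calibration scores have density $f$. Each test example is anomalous with probability $\varepsilon=n^{-\beta}$. Its score has density $f_\mu=f(\cdot-\mu)$ if it is anomalous, and $f$ otherwise. All examples are independent. We assume

$$k=n^{\kappa+o(1)},\qquad N=n^{\nu+o(1)},\qquad 0<\kappa<\beta<1,\quad 0\le\nu\le1.$$

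Write $x_t=(\tau t\log n)^{1/\tau}$. Unless stated otherwise, $\mu=x_r$ for a fixed $r>0$.

## 3 Asymptotic FPR of valid rules

Put

$$d(u,v)=\frac{v^{1/\tau}-u^{1/\tau}}{v-u},\qquad d(u,u)=\frac{u^{1/\tau-1}}{\tau},\qquad \bar\nu=\min\{\max\{\nu,\kappa\},\beta\},$$

and define

$$r^*=\Big(\kappa^{1/\tau}+(\beta-\kappa)\,d(\kappa,\bar\nu)\Big)^{\tau}.\tag{2}$$

To interpret (2), draw the line through the graph of $x^\tau/\tau$ at $x_\kappa$ and $x_{\bar\nu}$, using the tangent if these points coincide. This line reaches height $\beta\log n$ at $x_{r^*}$. By strict convexity, $r^*\ge\beta$, with equality exactly when $\nu\ge\beta$.

**Theorem 3.1.** *In the benchmark with $r<r^*$, every sequence of valid rules satisfies*

$$\liminf_{n\to\infty}\mathbb E\,\mathrm{FPR}\ge1-2\alpha .$$

The proof is in Appendix A.3. The rules may depend on $f$, $\beta$ and $\mu$. The dependence used in the proof is mild: the normal scores of a group are i.i.d. given one hidden binary variable.

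Under a weaker shape constraint, the bound holds at every signal exponent.

**Proposition 3.2.** *Consider the benchmark with $\nu<\beta$. If the rules remain valid when "log-concave" is replaced by "unimodal" in Definition 2.1, then $\liminf\mathbb E\,\mathrm{FPR}\ge1-2\alpha$ for every $r>0$.*

This is also proved in Appendix A.3. Taking $N=1$, it covers SAC-BL, SAC-SBL and every improvement of them that stays distribution-free under arbitrary dependence.

We next examine the boundary itself.

**Definition 3.3 (Critical window).** This is the benchmark with $f(x)=c\,e^{-|x|^\tau/\tau}$, $k=\lceil n^\kappa\rceil$, $N\le k$ and $\mu=x_{r^*}+b$, where $b\in\mathbb R$ is fixed. Here $\bar\nu=\kappa$, so

$$r^*=\kappa\Big(1+\frac{\beta-\kappa}{\tau\kappa}\Big)^\tau .$$

**Theorem 3.4.** *In the critical window, every sequence of valid rules satisfies:*

1. $\liminf\mathbb E\,\mathrm{FPR}\ge(\Psi(b)-\alpha)_+$.
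2. *If $\mathrm{FPR}\le\varphi+o_P(1)$ for a constant $\varphi$, then $\varphi\ge(\Psi(b)-\alpha)_+/(1-\alpha)$.*

See Appendix A.4 for the proof.

## 4 Decreasing the FPR to the limit

We first extend (1) below its floor.

**Definition 4.1 (Extrapolated p-value).** Let $j=\min\{k-1,\lceil\log^3k\rceil\}$ and

$$S=\sum_{l=1}^j\big(C_{[l]}-C_{[j+1]}\big),\qquad \psi(u)=\prod_{l=1}^j\Big(1+\frac{lu}{l+1}\Big)^{-1}.$$

Set $\hat p(x)=p(x)\,\psi\big((x-C_{[1]})_+/S\big)$.

**Theorem 4.2.** *If $X,C_1,\dots,C_k$ are i.i.d. with a log-concave density, then $\mathbb P(\hat p(X)\le t)\le t$ for all $t\in[0,1]$.*

The proof is in Appendix A.5. Since $\hat p\le p$, substituting $\hat p$ into SAC-SBL retains all its rejections, for every value of $\Lambda$.

When there are many groups, the test scores give further information about the normal tail. They may include anomalies, so they bound that tail only from above. This is why a secant appears in (2).

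**Definition 4.3 (Secant envelope).** Let

$$\eta=\frac{\alpha}{8\log\log(n+15)},\qquad q_0=\frac{\eta}{k},\qquad q_m=\frac{16m}{\eta n}\quad\text{for } m\in\{B,2B,4B,\dots\}.$$

Call $m$ *usable* if $q_m<q_0$ and $T_{[m]}>C_{[1]}$. Define

$$\bar p(x)=\min\Big\{q_m\Big(\frac{q_m}{q_0}\Big)^{(x-T_{[m]})/(T_{[m]}-C_{[1]})}:\ m\text{ usable},\ T_{[m]}\le x\Big\},$$

with $\min\emptyset=1$.

Both $\hat p$ and $\bar p$ are nonincreasing. Our rule certifies a set at a vanishing FDR level and spends the remaining level on a random enlargement.

> **Algorithm 1: Extrapolated stochastic step-up (ESS)**
>
> 1. Put $\tilde p=\min\{\hat p,\bar p\}$, $a=\alpha-4\eta$ and $\ell_n=\sum_{i\le n}1/i$.
> 2. Let $m_0$ be the largest $l$ with $\tilde p(T_{[l]})\le\eta l/(n\ell_n)$. If there is none, reject nothing and stop.
> 3. Compute $m_1=\max\{m^\circ,m'\}$, where
> $$m^\circ=\min\Big\{n,\Big\lfloor\frac{m_0}{1-a}\Big\rfloor\Big\},\qquad m'=\#\Big\{i:T_i\ge T_{[\lceil m_0/2\rceil]}-\frac{|C_1-C_2|}{\eta}\Big\}.$$
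> 4. If $\Lambda(1-m_0/m_1)\le a$, reject the $m_1$ highest scores. Otherwise reject the $m_0$ highest.

The *unrandomized variant* replaces Step 4 by rejecting the $m^\circ$ highest scores.

**Theorem 4.4.** *ESS and its unrandomized variant are valid for all $n$, $N$ and $k\ge2$. If $N\le k$, they control the FDR even without condition 3 and the requirement $|\mathcal H_0|\ge n/2$ of Definition 2.1.*

**Theorem 4.5.**

1. *In the benchmark with $r>r^*$, ESS has $\mathbb E\,\mathrm{FPR}\to0$. For each fixed $\alpha'<\alpha$, with probability tending to one, it makes every rejection of the level-$\alpha'$ Benjamini–Hochberg (BH) rule applied to the exact p-values $\Psi(T_i)$.*
2. *In the critical window, ESS has $\mathbb E\,\mathrm{FPR}\to(\Psi(b)-\alpha)_+$. The unrandomized variant has $\mathrm{FPR}\le(\Psi(b)-\alpha)_+/(1-\alpha)+o_P(1)$.*

These theorems are proved in Appendices A.6 and A.7. They show that the boundary (2) and both bounds of Theorem 3.4 are sharp.

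The BL critical values satisfy $(\delta\alpha l/n)^{1/\gamma}\le\delta\alpha l/n$, and $\delta<1$. So above the boundary, with probability tending to one, ESS makes every rejection that SAC-BL would make with $\Psi$ known.

## 5 Example

For Gaussian scores, (2) becomes

$$r^*=\Big(\frac{\beta+\sqrt{\kappa\bar\nu}}{\sqrt\kappa+\sqrt{\bar\nu}}\Big)^2 .$$

Take $\beta=1/2$, for which a known null gives the boundary $0.5$.

| Calibration size $k$ | Independent test groups $N$ | Boundary $r^*$ |
|---|---|---|
| $n^{0.1}$ | at most $n^{0.1}$ | 0.900 |
| $n^{0.1}$ | $n^{0.4}$ | 0.544 |
| $n^{0.4}$ | at most $n^{0.4}$ | 0.506 |

In all three rows, the FPR of SAC-SBL fails to vanish for every $r$. The last two rows show that independent test groups are worth strictly less than the same number of calibration scores.

Under arbitrary dependence and for $r>\beta$, the critical calibration exponent is $(\sqrt r-\sqrt{r-\beta})^2$. Distribution-free rules need an exponent of at least $\beta$.

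## 6 Conclusion

In the sparse benchmark, log-concavity reduces the necessary calibration size by a power of $n$, and (2) gives that power exactly. FDR control holds in finite samples, but it relies on the shape constraint. The FPR results are asymptotic, and the constants in ESS are not tuned for small test sets. We do not claim that the constant $1-2\alpha$ is optimal, and we have not determined the critical window for $\nu>\kappa$.

## A Proofs

### A.1 Preliminaries

We write "w.h.p." for "with probability tending to one". We use three standard facts.

**(F1)** If $f_0$ is log-concave with survival function $\Psi_0$, then $L_0=-\log\Psi_0$ is convex. For an i.i.d. sample of size $k$, Rényi's representation gives $L_0(C_{[l]})=\sum_{i=l}^kE_i/i$, with independent standard exponentials $E_i$.

**(F2)** (Benjamini, Yekutieli, 2001; Blanchard, Roquain, 2008.) Suppose that $\mathbb P(P_i\le t)\le t$ for all $t\ge0$ and $i\in\mathcal H_0$. If a random set $\mathcal R$ satisfies $P_i\le u|\mathcal R|/(n\ell_n)$ for all $i\in\mathcal R$, then its FDR is at most $u$, under any dependence.

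**(F3)** (Wellner, 1978.) If $\hat F_n$ is the empirical distribution function of $n$ independent uniforms and $nt_n\to\infty$, then $\sup_{t_n\le t\le1}|\hat F_n(t)/t-1|\to0$ in probability.

In the benchmark, $n_1/(n\varepsilon)\to1$ in probability. Given the labels, the conditions of Definition 2.1 hold whenever $n_1\le n/2$. Let $L=-\log\Psi$, and let $\lambda=f/\Psi$ be the nondecreasing hazard rate. Bound $\lambda(x)$ by the difference quotients of $L$ on $[(1-u)x,x]$ and $[x,(1+u)x]$, and let $u\downarrow0$ after $x\to\infty$. This gives

$$\lambda(x)\sim x^{\tau-1},\qquad -\log f(x)=L(x)+O(\log x)\sim x^\tau/\tau.\tag{3}$$

Finally, put

$$e(u,v)=u+\frac{r^{1/\tau}-u^{1/\tau}}{d(u,v)}.$$

This function is continuous for $u,v>0$, and $e(\kappa,\bar\nu)-\beta$ has the sign of $r-r^*$.

### A.2 A relabelling lemma

Let $g=(1-\varepsilon)f+\varepsilon f_\mu$ be the density of a test score.

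**Lemma A.1.** *Let $h=h_n\ge0$ be integrable and log-concave. Put $\Delta_1=\int|h-f|$ and $\Delta_2=\int(h-g)_+$, and suppose that $k\Delta_1\to0$ and $N\Delta_2\to0$. Then, in the benchmark, valid rules satisfy*

$$\mathbb E\,\mathrm{FPR}\ge1-\alpha-\varepsilon^{-1}\!\int(g-h)_+-o(1),\tag{4}$$

$$\mathbb E\,\mathrm{FPR}\ge1-2\alpha-\int f_\mu\,(1-h/g)_+-o(1).\tag{5}$$

*The same holds for unimodal $h$ if the rules are valid for unimodal densities.*

*Proof.* Given the data, put each $i$ in a set $\mathcal H_0'$ independently with probability $\min\{1,h(T_i)/g(T_i)\}$. Let $D$ be the complement of $\mathcal H_0'$. Write $Z=\int h$, so that $|Z-1|\le\Delta_1$.

We have $\int\min\{h,g\}=Z-\Delta_2\to1$, and hence $|\mathcal H_0'|\ge n/2$ w.h.p. Given $\mathcal H_0'$, the scores are independent, and those in $\mathcal H_0'$ have density $f_1\propto\min\{h,g\}$. Moreover,

$$h/Z=(1-\xi)f_1+\xi f_2,\qquad \xi=\Delta_2/Z,\qquad f_2\propto(h-g)_+,$$

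where $f_2$ is not needed if $\xi=0$.

Fix $\mathcal H_0'$ with $|\mathcal H_0'|\ge n/2$, and define a law $Q$ as follows.

- The calibration scores are i.i.d. from $h/Z$.
- Each group tosses an independent coin with heads probability $\xi$. Its scores in $\mathcal H_0'$ are i.i.d. from $f_2$ on heads, and from $f_1$ on tails.
- The scores in $D$ are independent of the rest and keep their conditional benchmark law.

Then $Q$ satisfies Definition 2.1 with null density $h/Z$ and normal set $\mathcal H_0'$. Its total variation distance from the conditional benchmark law is at most $k\Delta_1+N\xi=o(1)$. Applying validity to $Q$ and averaging over $\mathcal H_0'$ gives, in the benchmark,

$$\mathbb E\frac{|\mathcal R\setminus D|}{|\mathcal R|\vee1}\le\alpha+o(1).\tag{6}$$

The true FDR is also at most $\alpha+o(1)$. With $D'=D\cap\mathcal H_1$, the sets $\mathcal R\setminus D$ and $\mathcal R\cap\mathcal H_0$ cover $\mathcal R\setminus D'$. So (6) also holds with $D'$ in place of $D$ and $2\alpha$ in place of $\alpha$.

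Suppose that $n_1\ge1$, and let $W=1-\mathrm{FPR}$. For any set $A$,

$$\frac{|\mathcal R\setminus A|}{|\mathcal R|\vee1}\ge W-\min\Big\{1,\frac{|A|}{n_1}\Big\}.\tag{7}$$

This is trivial if $W=0$. Otherwise $|\mathcal R|\ge Wn_1$, so the left side is at least $(1-|A|/(Wn_1))_+\ge(W-|A|/n_1)_+$.

Take expectations in (7) with $A=D$ and with $A=D'$. Since $n_1/(n\varepsilon)\to1$ in probability and

$$\mathbb E|D|=n\!\int(g-h)_+,\qquad \mathbb E|D'|=n\varepsilon\!\int f_\mu(1-h/g)_+,$$

we obtain (4) and (5). ∎

### A.3 Proofs of Theorem 3.1 and Proposition 3.2

It suffices to find $h$ as in Lemma A.1 such that, for every fixed $M$ and all large $n$,

$$h\ge(1-\varepsilon)f\ \text{ on }[\mu-M,\mu+M],\qquad\text{and}\qquad \inf_{|x-\mu|\le M}h(x)/\varepsilon\to\infty.\tag{8}$$

Indeed, on that interval $g\le h+\varepsilon\|f\|_\infty=(1+o(1))h$. Letting $M\to\infty$ shows that the integral in (5) tends to zero.

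*Case $r<\beta$.* Take $h=(1-\varepsilon)f$. Then $\Delta_1=\varepsilon=o(1/k)$ and $\Delta_2=0$. By (3), $h=n^{-r+o(1)}$ on the interval, so (8) holds.

*Case $\beta\le r<r^*$.* Here $\nu<\beta$. By continuity, choose $\kappa<\kappa'<\nu'<\beta$ with $\nu'>\nu$ and $e(\kappa',\nu')<\beta$.

Let $V=-\log f$. Let $V_0$ equal $V$ on $(-\infty,x_{\kappa'}]$. To the right of $x_{\kappa'}$, let it equal the line through the graph of $V$ at $x_{\kappa'}$ and $x_{\nu'}$. By (3), the slope $\sigma$ of this line tends to infinity. Convexity of $V$ shows that $V_0$ is convex, that $V_0\ge V$ up to $x_{\nu'}$, and that $V_0\le V$ beyond it.

For $h=(1-\varepsilon)e^{-V_0}$ we therefore have

$$\Delta_2\le\frac{f(x_{\nu'})}{\sigma}\le n^{-\nu'+o(1)},\qquad \Delta_1\le\varepsilon+\Psi(x_{\kappa'})+\frac{f(x_{\nu'})}{\sigma}=n^{-\kappa'+o(1)}.$$

So Lemma A.1 applies. Since $r>\nu'$, the interval in (8) eventually lies beyond $x_{\nu'}$. There $h\ge(1-\varepsilon)f$ and $h=n^{-e(\kappa',\nu')+o(1)}$. This gives (8) and proves Theorem 3.1.

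*Unimodal densities.* Let $\theta$ be a mode of $f$, and choose $\max\{\kappa,\nu\}<\beta'<\beta$. The function

$$h=\max\{(1-\varepsilon)f,\ n^{-\beta'}\mathbf 1_{[\theta,2\mu]}\}$$

is unimodal, satisfies (8), and has $\Delta_1,\Delta_2\le n^{-\beta'+o(1)}$. This proves Proposition 3.2. ∎

### A.4 Proof of Theorem 3.4

Put $\sigma=x_\kappa^{\tau-1}$, which tends to infinity. The definition of $r^*$ gives

$$\sigma(x_{r^*}-x_\kappa)=(\beta-\kappa)\log n.\tag{9}$$

Let $h=(1-\varepsilon)f$ up to $x_\kappa$, and continue $\log h$ along its tangent:

$$h(x)=(1-\varepsilon)c\,n^{-\kappa}e^{-\sigma(x-x_\kappa)}=(1-\varepsilon)c\,\varepsilon\,e^{\sigma(x_{r^*}-x)},\qquad x\ge x_\kappa .$$

Then $h$ is log-concave and $h\ge(1-\varepsilon)f$ everywhere. Both $\Psi(x_\kappa)$ and $\int_{x_\kappa}^\infty h$ are at most $cn^{-\kappa}/\sigma=o(1/k)$. Hence $k\Delta_1\to0$ and $N\Delta_2\le k\Delta_2\to0$.

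Fix $M,\zeta>0$. On $[\mu-M,x_{r^*}-\zeta]$ we have $g=O(\varepsilon)$, because $r^*>\beta$, while $h/\varepsilon\to\infty$ uniformly. Thus $h\ge g$ there for large $n$. Elsewhere, $(g-h)_+\le\varepsilon f_\mu$. Letting $M\to\infty$ and $\zeta\downarrow0$ yields

$$\limsup\ \varepsilon^{-1}\!\int(g-h)_+\le\Psi(-b)=1-\Psi(b).$$

Part 1 now follows from (4).

For part 2 we may assume $\varphi<1$, and necessarily $\varphi\ge0$. The count $|D|$ is binomial, so $|D|\le(\Psi(-b)+o_P(1))n_1$. Also $|\mathcal R|\ge(1-\varphi-o_P(1))n_1$. Then (6) gives $1-\Psi(-b)/(1-\varphi)\le\alpha$, which rearranges to the claim. ∎

### A.5 Proof of Theorem 4.2

For $t\ge1/(k+1)$, the events $\{\hat p(X)\le t\}$ and $\{p(X)\le t\}$ coincide. Exchangeability gives the bound in this case.

For smaller $t$, (F1) gives

$$G:=\sum_{l=1}^j\big(L_0(C_{[l]})-L_0(C_{[j+1]})\big)=\sum_{i=1}^jE_i .$$

Let $\lambda_0$ be the right derivative of $L_0$ at $C_{[1]}$. Convexity gives $G\le\lambda_0S$. It follows that, for $u\ge0$,

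$$L_0(C_{[1]}+uS)\ge L_0(C_{[1]})+u\lambda_0S\ge L_0(C_{[1]})+uG.$$

Therefore

$$\mathbb P(X\ge C_{[1]}+uS)\le\mathbb E\,e^{-L_0(C_{[1]})-uG}=\prod_{i=1}^j\frac1{1+1/i+u}\prod_{i=j+1}^k\frac1{1+1/i}=\frac{\psi(u)}{k+1}.$$

The function $\psi$ decreases continuously and strictly from $1$ to $0$. For $0<t<1/(k+1)$, choose $u$ with $\psi(u)=(k+1)t$. The event on the left is then $\{\hat p(X)\le t\}$. The case $t=0$ is immediate. ∎

### A.6 Proof of Theorem 4.4

Let $\Omega$ be the event that $\Psi_0(C_{[1]})\ge q_0$ and that $\Psi_0(T_{[m]})\le q_m$ for all $m\in\{B,2B,\dots\}$ with $q_m<q_0$. The first condition fails with probability at most $kq_0=\eta$.

For such an $m$, let $Y$ count the normal test scores with $\Psi_0(T_i)\le q_m$. Then $\mathbb EY\ge nq_m/2=8m/\eta\ge2m$. The group contributions to $Y$ are independent and lie in $[0,B]$, so $\operatorname{Var}Y\le B\,\mathbb EY$. Chebyshev's inequality gives

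$$\mathbb P\big(\Psi_0(T_{[m]})>q_m\big)\le\mathbb P(Y<m)\le\frac{4B}{\mathbb EY}\le\frac{\eta B}{2m}.$$

Summing over $m$ shows that $\mathbb P(\Omega^c)\le2\eta$.

On $\Omega$, for usable $m$ and $x\ge T_{[m]}$, convexity of $L_0$ gives

$$L_0(x)\ge-\log q_m+\frac{x-T_{[m]}}{T_{[m]}-C_{[1]}}\log\frac{q_0}{q_m}.$$

Hence $\bar p\ge\Psi_0$ on $\Omega$.

Let $\mathcal R_0$ consist of the $m_0$ highest scores, and let it be empty if Step 2 stops. By Theorem 4.2 and a union bound, $P_i=2\min\{\hat p(T_i),\Psi_0(T_i)\}$ satisfies the hypothesis of (F2). Apply (F2) with $u=2\eta$ to the set that equals $\mathcal R_0$ on $\Omega$ and is empty otherwise. This gives

$$\mathbb E\,\mathrm{FDP}(\mathcal R_0)\le4\eta.\tag{10}$$

Enlarging $\mathcal R_0$ to size $m_1$ adds at most $\rho=1-m_0/m_1$ to the FDP. If $\rho>0$, the enlargement has conditional probability $\min\{1,a/\rho\}$. Thus $\mathrm{FDR}\le4\eta+a=\alpha$. The unrandomized variant adds at most $1-m_0/m^\circ\le a$, so the same bound holds.

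If $N\le k$, every $q_m$ exceeds $q_0$. The Chebyshev step is then vacuous, and it was the only use of group independence and of $|\mathcal H_0|\ge n/2$. ∎

### A.7 Proof of Theorem 4.5

Put $v=1$ in part 1 and $v=\Psi(-b)$ in part 2. We first show that

$$m_0\ge(v-o_P(1))\,n_1.\tag{11}$$

We use the following consequence of Step 2 and of $\eta/\ell_n\gg\log^{-2}n$.

**(∗)** If $\tilde p(x)=o_P(\varepsilon/\log^2n)$, and w.h.p. a fixed positive fraction of the anomalies score at least $x$, then w.h.p. $\mathcal R_0$ contains every score that is at least $x$.

**Step 1: size of the extrapolated p-value.** By (F1), both $L(C_{[1]})$ and $L(C_{[j+1]})$ equal $\log k+O_P(\log\log n)$. So both order statistics equal $(1+o_P(1))x_\kappa$.

Let $x\sim x_t$ for some $t>\kappa$, and put $A=\lambda(C_{[j+1]})(x-C_{[1]})$. Then $A$ is positive w.h.p., and $A=O_P(\log n)$ by (3). With $G$ as in Appendix A.5, convexity gives $G\ge\lambda(C_{[j+1]})S$. Hence $(x-C_{[1]})/S\ge A/G$.

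The inequality $\log(1+z)\ge z-z^2/2$ gives

$$-\log\psi(u)\ge u\big(j-\log(j+1)\big)-ju^2/2 .$$

Take $u=A/G$, and use $G=j+O_P(\sqrt j)$ and $j\asymp\log^3n$. We obtain

$$-\log\hat p(x)\ge\log k+\lambda(C_{[j+1]})(x-C_{[1]})-o_P(1).\tag{12}$$

**Step 2: proof of (11) in part 1.** Fix $M$, and let $x=\mu-M$. If $\nu\le\kappa$, then (3) and (12) give $\hat p(x)\le n^{-e(\kappa,\kappa)+o_P(1)}$, where $e(\kappa,\kappa)>\beta$.

If $\nu>\kappa$, choose $\nu'\in(\kappa,\bar\nu)$ with $e(\kappa,\nu')>\beta$. Since $B=n^{1-\nu+o(1)}$, some $m\in\{B,2B,\dots\}$ equals $n^{1-\nu'+o(1)}$. For $0<t<\beta$, the number of test scores above $x_t$ is binomial with mean $n^{1-t+o(1)}$. Hence $T_{[m]}=(1+o_P(1))x_{\nu'}$.

Also $q_m=n^{-\nu'+o(1)}$ and $q_0=n^{-\kappa+o(1)}$. So w.h.p. $m$ is usable and $T_{[m]}\le x$. Substituting into Definition 4.3 gives $\bar p(x)\le n^{-e(\kappa,\nu')+o_P(1)}$.

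In either case, (∗) gives $m_0\ge(\Psi(-M)-o_P(1))n_1$. Let $M\to\infty$.

**Step 3: proof of (11) in part 2.** Here (3) gives $L(x)=x^\tau/\tau+O(\log x)$. Thus $C_{[1]}$ and $C_{[j+1]}$ both equal $x_\kappa(1+O_P(\log\log n/\log n))$. The tangent bound $\Psi(x)\le f(x)/x^{\tau-1}$ shows that $\lambda(x)\ge x^{\tau-1}$ for $x>0$. For fixed $\zeta>0$, (9) and (12) therefore give

$$-\log\hat p(x_{r^*}+\zeta)\ge\beta\log n+\zeta x_\kappa^{\tau-1}-O_P(\log\log n).$$

The term $x_\kappa^{\tau-1}$ grows as a positive power of $\log n$. So (∗) gives $m_0\ge(\Psi(\zeta-b)-o_P(1))n_1$. Let $\zeta\downarrow0$.

**Step 4: the enlargement.** In both parts, $\mu\sim x_t$ for some $t>\beta$. Choose $t'\in(\beta,t)$. Only $o_P(n_1)$ normal scores exceed $x_{t'}$, and only $o_P(n_1)$ anomalous scores fall below it. Consequently, uniformly in $l$,

$$\mathrm{FPR}(\text{the $l$ highest scores})=(1-l/n_1)_++o_P(1).\tag{13}$$

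Since $a\to\alpha$, (11) and (13) prove the claim about the unrandomized variant.

By (10), applied conditionally on the labels, $\mathrm{FDP}(\mathcal R_0)=o_P(1)$. Hence $m_0\le(1+o_P(1))n_1$. Together with (11), this puts $\lceil m_0/2\rceil$ between $vn_1/3$ and $2n_1/3$ w.h.p. For each fixed $z$, the number of test scores above $\mu+z$ is $(\Psi(z)+o_P(1))n_1$. It follows that $T_{[\lceil m_0/2\rceil]}=\mu+O_P(1)$.

The offset $|C_1-C_2|/\eta$ tends to infinity in probability and is $O_P(\log\log n)=o_P(\mu-x_{t'})$. Therefore $m'=(1+o_P(1))n_1$. By (13), the $m_1$ highest scores have FPR $o_P(1)$.

If $m_1=m^\circ$, then $\rho\le a$ and ESS always enlarges. Otherwise $m_1=m'$, and $\mathrm{FPR}(\mathcal R_0)=\rho+o_P(1)$ with $\rho\le1-v+o_P(1)$. In that case ESS keeps $\mathcal R_0$ with conditional probability $(1-a/\rho)_+$. In both cases, averaging over $\Lambda$ gives

$$\mathbb E_\Lambda\,\mathrm{FPR}\le(1-v-\alpha)_++o_P(1).$$

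Bounded convergence proves the upper bounds on $\mathbb E\,\mathrm{FPR}$. In part 2, Theorem 3.4 supplies the matching lower bound.

**Step 5: comparison with BH.** In part 1, $m'/m_0\to1$ in probability. So w.h.p. ESS rejects the $m^\circ$ highest scores, where $m^\circ=(1+o_P(1))n_1/(1-\alpha)$.

Suppose that BH at level $\alpha'$, with exact p-values, rejects $l\ge n_1$ scores. Each has p-value at most $\alpha'l/n$. Applying (F3) to the normal examples gives

$$l\le n_1+(1+o_P(1))\,\alpha'l .$$

Thus BH rejects at most $(1+o_P(1))n_1/(1-\alpha')$ scores, which is less than $m^\circ$ w.h.p. Both rules reject the highest scores, so the inclusion follows. ∎
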